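\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{LoRA-RITE in Brief: Short Proofs of\\ Transformation Invariance and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LoRA-RITE is an adaptive optimizer for low-rank adaptation with two main guarantees: its weight update does not depend on the factorization, and its average first-order regret is $O(T^{-1/2})$. The existing proofs spend most of their effort on the moving basis in which the optimizer stores its moments. We give simpler, self-contained proofs of both guarantees. For invariance, we read the moments as linear maps on the column space of a factor, after which a single cancellation remains. For convergence, we compare each preconditioner with the projection of the previous one. Expanding one square shows that the trace of their difference controls both error terms in the regret. The proofs cover full-rank factors and the usual zero initialization. A $2\times2$ example shows that the invariance theorem, originally stated without a rank condition, needs one.
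\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \citep{hu} fine-tunes a frozen $m\times n$ weight matrix by learning an additive correction
\[
Z=AB^\top,\qquad A\in\R^{m\times r},\quad B\in\R^{n\times r},\quad r\le\min(m,n).
\]
Many pairs $(A,B)$ give the same $Z$, and most optimizers treat these pairs differently. \citet{yen} designed LoRA-RITE to remove this dependence. The defining result of their paper is its Theorem~2, which says that the optimizer, with both of its moments, is transformation invariant. The strongest quantitative result is its Theorem~4, a regret bound that builds on its Theorem~3. We prove all three.

The difficulty in each is that the moments are stored in a basis that changes with the step and with the factorization. The known invariance proofs \citep{yen,li} follow two runs and check, one quantity at a time, how their states are related. The known regret proof compares the preconditioner with that of matrix AdaGrad and then imports AdaGrad's analysis. This comparison adds matrices written in different bases and needs repair (Appendix~\ref{app:examples}). {\it Can the guarantees be proved without relating these bases at all?}

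They can, and our contributions are as follows.
\begin{compactitem}
\item We prove invariance without computing how any moment transforms. The moment recursion is a recursion on linear maps that depend only on weight gradients and column spaces.
\item We prove the regret bound with one telescoping sum. The proof uses no auxiliary AdaGrad sequence, no cited regret lemma and no operator concavity. It is independent of Theorem~3 of \citet{yen}, which follows separately from the same short lemma.
\item We make the rank condition explicit and show that invariance can fail without it.
\end{compactitem}

\section{Transformation Invariance and LoRA-RITE}

We write $\ip XY=\Tr(X^\top Y)$, use $\dagger$ for the pseudo-inverse, and let $\lambda_i$ denote the $i$-th largest eigenvalue. Beyond matrix algebra and the spectral theorem, we use only the fact that $X\preceq Y$ implies $\lambda_i(X)\le\lambda_i(Y)$. We treat one layer; for a network, the arguments apply to each layer and the bounds add up.

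\subsection{Definition of Transformation Invariance}

Let $f_t$ be the loss at step $t$, and let $\nabla Z_t$ be its gradient at $Z_t=A_tB_t^\top$. The factor gradients are $\nabla A_t=\nabla Z_tB_t$ and $\nabla B_t=\nabla Z_t^\top A_t$.

\begin{definition}[Transformation Invariance; \citealp{yen}]
The pairs $(A,B)$ and $(\hat A,\hat B)=(AL,BL^{-\top})$, with $L$ invertible, are \emph{equivalent}. An optimizer is \emph{transformation invariant} if its steps at equivalent pairs obey
\[
(A+\delta A)(B+\delta B)^\top=(\hat A+\delta\hat A)(\hat B+\delta\hat B)^\top .
\]
\end{definition}

\subsection{The Optimizer}

Algorithm~\ref{alg} gives the update of $A$. The factor $B$ is updated simultaneously, with the roles of the factors exchanged and $\nabla Z_t$ transposed. In the notation of \citet{yen}, $g_t$ is $\bar\nabla A_t$ and $H_t$ is $\bar X_{A_t}^{-1}$. Their pseudocode, unlike their analysis, divides $g_t^\top g_t$ by $m$. This amounts to multiplying that factor's learning rate by $\sqrt m$, and our proofs treat each factor separately.

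\begin{algorithm}[h]
\caption{LoRA-RITE \citep{yen}, update of $A$}\label{alg}
\begin{algorithmic}[1]
\State Set $U_0,R_0,V_0,H_0,M_0,\rho_0$ to zero.
\For{$t=1,\dots,T$}
\State $B_t=U_tR_t$, where $R_t=(B_t^\top B_t)^{1/2}$ \Comment{polar decomposition}
\State $g_t=\nabla A_tR_t^\dagger$ and $P_t=U_t^\top U_{t-1}$ \Comment{unmagnified gradient, transport}
\State $V_t=P_tV_{t-1}P_t^\top+g_t^\top g_t$ \label{l:first}\Comment{second moment}
\State $\rho_t=\rho_{t-1}+\max_i|\lambda_i(V_{t-1})-\lambda_i(P_tV_{t-1}P_t^\top)|$ \label{l:rho}\Comment{escaped mass}
\State $H_t=(V_t+\rho_tI)^{1/2}$ and $S_t=g_tH_t^\dagger$ \Comment{preconditioned step}
\State $M_t=\beta M_{t-1}P_t^\top+(1-\beta)S_t$ \label{l:last}\Comment{first moment}
\State $A_{t+1}=A_t+\delta A_t$, where $\delta A_t=-\eta_tM_t(R_t^\top)^\dagger$ \label{l:step}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Consistency; \citealp{yen}]\label{def:cons}
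The unmagnified terms at step $t$ are \emph{consistent} between two sequences of pairs if both sequences give the same values of
\[
g_tU_t^\top,\quad S_tU_t^\top,\quad M_tU_t^\top,\quad U_tV_tU_t^\top,\quad U_tH_tU_t^\top,\quad\rho_t .
\]
\end{definition}

\subsection{A Rank Condition is Needed}

We call a sequence of pairs \emph{regular} if each factor has full column rank at every step, apart from a possibly empty initial stretch on which it is zero. The exception accommodates the standard LoRA initialization.

\citet{yen} state no rank condition, but their invariance theorem is false without one (Appendix~\ref{app:examples}). Their regret proof also presupposes one, since it inverts $R_t^\dagger H_t^{-1}(R_t^\top)^\dagger$ and thus needs both $R_t$ and $H_t$ to be nonsingular. Regularity asks for less, and we allow singular $H_t$ throughout.

\section{Our Proofs}

We state the results and explain the ideas here. The complete proofs are in the Appendix.

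\subsection{Establishing Transformation Invariance}

The columns of $U_t$ are an orthonormal basis of the column space of $B_t$. In such bases, $g_t$ represents the restriction of $\nabla Z_t$ to that space, and $P_t$ represents the orthogonal projection from one column space to the next. Neither map depends on the factorization, so nothing built from them does. This gives Theorem~2 of \citet{yen}.

\begin{theorem}\label{th:inv}
Apply Algorithm~\ref{alg}, with the same losses and hyperparameters, along a regular sequence $(A_s,B_s)_{s\le t}$ and along an equivalent sequence $(\hat A_s,\hat B_s)=(A_sL_s,B_sL_s^{-\top})$. Then the unmagnified terms at step $t$ are consistent, and
\[
\delta\hat A_t=\delta A_tL_t,\qquad\delta\hat B_t=\delta B_tL_t^{-\top}.
\]
Hence LoRA-RITE is transformation invariant. In particular, a regular run and any run started at an equivalent pair have the same weights $Z_t$ at all steps.
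\end{theorem}

\subsection{Convergence Analysis}

We use the setting of \citet{yen}: $\beta=0$, a constant learning rate $\eta>0$, and $\|\nabla Z_t\|_F\le G$. Write $\theta_t=(A_t,B_t)$ and $\nabla\theta_t=(\nabla A_t,\nabla B_t)$. The next result is their Theorem~3, with the constant that their argument asserts.

\begin{theorem}\label{th:step}
Every run, regular or not, satisfies
\[
\frac1T\sum_{t=1}^T\frac1\eta\ip{\nabla\theta_t}{\theta_t-\theta_{t+1}}\le4\sqrt r\,G\,T^{-1/2}.
\]
\end{theorem}

For the regret bound they add the following assumption. The norm may be read as either the Frobenius or the spectral norm.

\begin{assumption}\label{ass}
Let $Q_t=(R_t^\top)^\dagger R_{t-1}^\top$. There are constants $\mu,c$ such that, for both factors and all $t$,
\begin{align}
\|H_t-Q_tH_{t-1}Q_t^\top\|&\le\mu\,\|H_t-P_tH_{t-1}P_t^\top\|,\label{eq:a1}\\
\Tr(P_tH_{t-1}P_t^\top)&\ge\Tr H_{t-1}-cr\,(\sqrt{\rho_t}-\sqrt{\rho_{t-1}}).\label{eq:a2}
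\end{align}
\end{assumption}

Increasing $\mu$ or $c$ weakens the assumption, so we take $\mu\ge1$ and $c\ge0$. Both inequalities are then automatic at $t=1$. We obtain their Theorem~4 with explicit constants.

\begin{theorem}\label{th:regret}
Consider a regular run that satisfies Assumption~\ref{ass}. Suppose that $\theta_1,\dots,\theta_T$ and the comparator $\theta_*=(A_*,B_*)$ lie in $\{\|A\|_F\le D_A,\ \|B\|_F\le D_B\}$. Then
\[
\frac1T\sum_{t=1}^T\ip{\nabla\theta_t}{\theta_t-\theta_*}\le2\Big(\eta+\frac{2\mu D_A^2D_B^2}{\eta}\Big)(1+c)\,r\,G\,T^{-1/2}.
\]
For the choice $\eta=\sqrt\mu\,D_AD_B$ of \citet{yen}, the right side is $6(1+c)r\sqrt\mu\,GD_AD_BT^{-1/2}$, which is $O(GD_AD_BT^{-1/2})$.
\end{theorem}

A regret bound for a preconditioned method has two error terms, one for the size of the step and one for the change of the metric. The original proof bounds them by separate arguments. We bound both by the trace of
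\[
\Delta_t=H_t-P_tH_{t-1}P_t^\top ,
\]
a matrix that already appears in \eqref{eq:a1} and whose traces telescope by \eqref{eq:a2}. Table~\ref{tb} lists what this saves.

\begin{table}[h]
\centering\small
\caption{Steps of the earlier proofs and their replacements.}\label{tb}
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.27\textwidth}}
\toprule
Task & Earlier proofs & This paper\\
\midrule
Consistency & Identities between two runs for each state variable, carried through an induction & Read the recursion without bases\\[3pt]
Step-size term & Comparison with $\sum_sg_s^\top g_s$, then the cited AdaGrad lemma & Trace of inequality \eqref{eq:square}\\[3pt]
Metric-change term & Needs $\Delta_t\succeq0$, which is used without proof & Inequality \eqref{eq:square} at an eigenvector\\[3pt]
Final summation & A second comparison with $\sum_sg_s^\top g_s$, and the escaped-mass bound & The escaped-mass bound alone\\
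\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Invariance Proofs.}
\citet{yen} motivate the unmagnified gradient by its dependence on the column space, and remark that the basis should not affect the update. Our proof of Theorem~\ref{th:inv} turns that intuition into the whole argument. Their own proof verifies the identities of Definition~\ref{def:cons} in turn. The simplest complete proof we know is that of \citet[Theorem~III.12]{li}. For full-rank factors they obtain the relation $\delta\hat A_t=\delta A_tL$ by introducing orthogonal matrices $O_t$ with $\hat U_t=U_tO_t$ and propagating them through the algorithm.

\citet{cesista} deduce the invariance of a stateless tangent update from the invariance of the column-space projectors. This is the closest precedent for our argument, but it does not cover the transported moments or the escaped mass. \citet{andriianov} and \citet{anson} prove invariance for other stateful optimizers. Treating optimizer state intrinsically, and transporting it by projection, is standard in Riemannian optimization \citep{absil}.

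\paragraph{Regret of Adaptive Methods.}
The quadratic potential we use, and the idea of bounding a change of metric by its trace, come from the analysis of AdaGrad \citep{duchi,hazan}. Compensation by escaped mass appears in \citet{feinberg}. The estimate \eqref{eq:mass} below is Lemma~3 of \citet{yen}, which we reprove along the same lines. The ingredients of Lemma~\ref{lem} are also classical: monotonicity of the matrix square root, with its eigenvector proof \citep[Chapter~V]{bhatia}, and a trace inequality that \citet{duchi} derive from concavity. Our contribution is to apply them together, with $C=P_tH_{t-1}P_t^\top$, so that the reduction to AdaGrad disappears.

\section{Conclusions}

LoRA-RITE is invariant because its moments are linear maps determined by weight gradients and column spaces. Its regret is bounded because the trace of $H_t-P_tH_{t-1}P_t^\top$ pays for both the step and the change of metric. Neither argument requires aligning the moving bases.

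\paragraph{Limitations.}
Like the original analysis, our convergence results omit momentum, and the regret bound assumes bounded iterates and Assumption~\ref{ass}. Neither regret proof covers nonzero rank-deficient factors.

The $O(\cdot)$ in the original Theorem~4 suppresses $r$, $\mu$ and $c$. The last display of its proof suggests a factor $\sqrt r$ where we have $r$. That display absorbs $r\sqrt{\rho_T}$ into $\Tr((\sum_tg_t^\top g_t)^{1/2})$, whereas the lemma invoked bounds only $\sqrt{\rho_T}$ by this trace. We do not claim the sharper dependence. We also do not address Theorem~1 of \citet{yen}, a separate width-scaling statement about general optimizers.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:inv}}

As long as $B_s=0$, all unmagnified terms and the step $\delta A_s$ vanish in both sequences. We may therefore discard these steps and assume that every $B_s$ has full column rank.

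The two sequences have the same weights, hence the same gradients $\nabla Z_s$. Moreover $B_s$ and $\hat B_s$ have the same column space $E_s$. With the columns of $U_s$ as an orthonormal basis of $E_s$,
\begin{compactitem}
\item $g_s=\nabla Z_sU_s$ is the matrix of the restriction $\nabla Z_s|_{E_s}:E_s\to\R^m$;
\item $P_s=U_s^\top U_{s-1}$ is the matrix of the orthogonal projection $E_{s-1}\to E_s$.
\end{compactitem}
Starting from these and the identity, lines~\ref{l:first}--\ref{l:last} take only linear combinations, compositions, adjoints, eigenvalues, square roots and pseudo-inverses. These operations are defined for linear maps between Euclidean spaces, and matrices in any orthonormal bases compute them. So the number $\rho_t$, the maps $E_t\to E_t$ represented by $V_t,H_t$, and the maps $E_t\to\R^m$ represented by $g_t,S_t,M_t$ are determined by $(\nabla Z_s,E_s)_{s\le t}$. The matrices in Definition~\ref{def:cons} are these maps, extended by zero on $E_t^\perp$ and written in the standard basis. This proves consistency.

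By line~\ref{l:step}, $\delta A_tB_t^\top=-\eta_tM_tU_t^\top$, which is the same for both sequences. Thus
\[
\delta\hat A_t\hat B_t^\top=\delta A_tB_t^\top=\delta A_tL_t\hat B_t^\top .
\]
Since $\hat B_t^\top$ has full row rank, $\delta\hat A_t=\delta A_tL_t$. Exchanging the factors gives $\delta\hat B_t=\delta B_tL_t^{-\top}$. The updated pairs are therefore equivalent via $L_t$ and have the same product. The assertion about whole runs follows by induction on $t$. \qed

\subsection{Proof of Theorem~\ref{th:step}}

Both convergence proofs use the following lemma.

\begin{lemma}\label{lem}
Let $H,C\succeq0$ and suppose that $C^2+g^\top g\preceq H^2$. Put $\Delta=H-C$ and $S=gH^\dagger$. Then
\[
\Delta\succeq0,\qquad\ip gS\le2\Tr\Delta,\qquad SH=g .
\]
\end{lemma}

\begin{proof}
Expanding $C^2=(H-\Delta)^2$ turns the hypothesis into
\begin{equation}\label{eq:square}
g^\top g+\Delta^2\preceq H\Delta+\Delta H .
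\end{equation}
At a unit eigenvector $v$ of $\Delta$ with eigenvalue $\lambda$, this gives $\lambda^2\le2\lambda\,v^\top Hv$, so $\lambda\ge0$. Taking the inner product of \eqref{eq:square} with $H^\dagger\succeq0$ gives $\ip gS\le2\Tr(H^\dagger H\Delta)\le2\Tr\Delta$, because $H^\dagger H$ is an orthogonal projector. Finally, $g^\top g\preceq H^2$ shows that $g$ vanishes on $\ker H$, so $gH^\dagger H=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
Let $C_t=(P_tV_{t-1}P_t^\top+\rho_tI)^{1/2}$, so that $C_t^2+g_t^\top g_t=H_t^2$. Put $a_{t,i}=\lambda_i(C_t)$ and $b_{t,i}=\lambda_i(H_t)$. By line~\ref{l:step} and Lemma~\ref{lem},
\[
\tfrac1\eta\ip{\nabla A_t}{A_t-A_{t+1}}=\ip{g_t}{S_t}\le2\sum\nolimits_i(b_{t,i}-a_{t,i}).
\]
Line~\ref{l:rho} gives $b_{t-1,i}\le a_{t,i}$, and $C_t\preceq H_t$ gives $a_{t,i}\le b_{t,i}$. For fixed $i$, the intervals $[a_{t,i},b_{t,i}]\subset[0,\infty)$ thus have disjoint interiors. Let $\ell_i$ be their total length. The integral of $2x$ over their union is at least its integral over $[0,\ell_i]$, so
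\[
\sum\nolimits_i\ell_i^2\le\sum\nolimits_{t,i}(b_{t,i}^2-a_{t,i}^2)=\sum\nolimits_t\|g_t\|_F^2\le G^2T.
\]
Here $\|g_t\|_F=\|\nabla Z_tU_tR_tR_t^\dagger\|_F\le G$. By Cauchy--Schwarz, $\sum_t\ip{g_t}{S_t}\le2\sum_i\ell_i\le2G\sqrt{rT}$. Add the same bound for $B$ and divide by $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:regret}}

Since $P_t$ has spectral norm at most $1$ and $\rho_{t-1}\le\rho_t$,
\[
(P_tH_{t-1}P_t^\top)^2\preceq P_tH_{t-1}^2P_t^\top\preceq P_tV_{t-1}P_t^\top+\rho_tI=H_t^2-g_t^\top g_t .
\]
Lemma~\ref{lem} therefore applies to $\Delta_t=H_t-P_tH_{t-1}P_t^\top$ and gives
\begin{equation}\label{eq:both}
\|\Delta_t\|\le\Tr\Delta_t,\qquad\ip{g_t}{S_t}\le2\Tr\Delta_t,\qquad S_tH_t=g_t .
\end{equation}

\paragraph{One step.}
Write $D=D_AD_B$ and $\|Y\|_H^2=\Tr(YHY^\top)$. Set
\[
Y_t=(A_t-A_*)R_t^\top,\qquad\Phi_t=\|(A_{t+1}-A_*)R_t^\top\|_{H_t}^2 .
\]
Then $\|Y_t\|_F\le2D$, $\Phi_0=0$ and $\Phi_T\ge0$. Since $\nabla A_t=g_tR_t$, we have $\ip{\nabla A_t}{A_t-A_*}=\ip{g_t}{Y_t}$. By regularity, either $R_t$ is invertible or $R_t=R_{t-1}=0$. In both cases
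\[
\Phi_t=\|Y_t-\eta S_t\|_{H_t}^2,\qquad\Phi_{t-1}=\|Y_tQ_t\|_{H_{t-1}}^2 .
\]
Expanding $\Phi_t$ and using \eqref{eq:a1} and \eqref{eq:both}, we get
\begin{equation}\label{eq:one}
\begin{aligned}
2\eta\ip{g_t}{Y_t}&=\Phi_{t-1}-\Phi_t+\eta^2\ip{g_t}{S_t}+\Tr\big(Y_t(H_t-Q_tH_{t-1}Q_t^\top)Y_t^\top\big)\\
&\le\Phi_{t-1}-\Phi_t+(2\eta^2+4\mu D^2)\Tr\Delta_t .
\end{aligned}
\end{equation}

\paragraph{Summation.}
The matrix $P_tV_{t-1}P_t^\top$ has the same eigenvalues as $V_{t-1}^{1/2}P_t^\top P_tV_{t-1}^{1/2}\preceq V_{t-1}$. The differences in line~\ref{l:rho} are thus nonnegative, and their maximum is at most their sum. That is, $\rho_t-\rho_{t-1}\le\Tr V_{t-1}-\Tr V_t+\|g_t\|_F^2$. As $\|g_t\|_F\le G$, it follows that
\begin{equation}\label{eq:mass}
\Tr V_T+\rho_T\le G^2T .
\end{equation}
Hence $\sqrt{\rho_T}$ and all eigenvalues of $H_T$ are at most $G\sqrt T$, and \eqref{eq:a2} gives
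\[
\sum_{t=1}^T\Tr\Delta_t\le\Tr H_T+cr\sqrt{\rho_T}\le(1+c)\,rG\sqrt T .
\]
Summing \eqref{eq:one} now yields
\[
\sum_{t=1}^T\ip{\nabla A_t}{A_t-A_*}\le\Big(\eta+\frac{2\mu D^2}\eta\Big)(1+c)\,rG\sqrt T .
\]
Add the same bound for $B$ and divide by $T$. \qed

\subsection{Two Examples}\label{app:examples}

The proofs above do not use these examples. In both, $m=n=r=2$, $\beta=0$, and the losses are linear.

\paragraph{Invariance can fail at intermediate rank.}
Let $e=(1,0)^\top$, $\nabla Z_1=ee^\top$, $A_1=ea^\top$ and $B_1=eb^\top$, where $a,b\ne0$. Then $R_1=bb^\top/|b|$ and $g_1=S_1=eb^\top/|b|$. So $\delta A_1=-\eta\,eb^\top/|b|^2$, and likewise $\delta B_1=-\eta\,ea^\top/|a|^2$. The new weight is
\[
\Big(a^\top b-2\eta+\eta^2\frac{a^\top b}{|a|^2|b|^2}\Big)ee^\top .
\]
The choices $a=b=e$ and $a=(1,1)^\top$, $b=e$ give pairs that are equivalent via $L=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Their new weights are $(1-2\eta+\eta^2)ee^\top$ and $(1-2\eta+\eta^2/2)ee^\top$, which differ. Replacing $H_1^\dagger$ by $(H_1^2+\varepsilon I)^{-1/2}$ only rescales $\eta$, so damping does not remove the failure.

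\paragraph{The comparison with AdaGrad fails in polar bases.}
The proof of Theorem~3 of \citet{yen} uses the inequality $H_t^{-1}\preceq(\sum_{s\le t}g_s^\top g_s)^{-1/2}$. Let $J$ be the rotation by $\pi/2$ and let $N=\operatorname{diag}(1,2)$. Take $A_1=B_1=I$, $\nabla Z_1=JN$ and $\nabla Z_2=0$. Then $V_1=N^2$ and $B_2=I+\eta J$. So $U_2$ is the rotation by $\arctan\eta$, $\rho_2=0$ and $H_2=U_2^\top NU_2$. At $t=2$ the inequality reads $U_2^\top N^{-1}U_2\preceq N^{-1}$. This is false, because the two sides are different matrices with the same trace. One can repair the comparison by rotating the bases recursively, as a remark in their Section~3.2 suggests. The proofs given here do not need it.

\end{document}
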